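# Neural PPO-Clip Converges at Rate 1/T: Last-Iterate Guarantees and the Price of Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known global guarantee for unregularized PPO-Clip with neural function approximation is an $O(1/\sqrt T)$ bound on the best iterate. It uses a step size so small that, for large $T$, nothing is ever clipped. For the same algorithm, we prove an $O(1/T+\delta)$ bound on the **last** iterate, where $\delta$ is the root-mean-square error of the networks. The bound holds for every constant step size, with clipping active, and the rate $1/T$ is optimal. We then remove all concentrability coefficients from the optimization term, at the cost of the factor
$$\Gamma=\Big(1+\frac{K\eta R_{\max}}{4\epsilon}\Big)^{8/(1-\gamma)},$$
where $\epsilon$ is the clipping range and each update takes $K$ inner steps of size $\eta$. A lower bound shows that a fixed power of $\Gamma$ is unavoidable. In particular, optimizing the clipped objective more thoroughly can raise the iteration complexity from polynomial to exponential in the horizon.

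## 1 Introduction

PPO-Clip [3] limits each policy update by switching off the gradient of any action whose probability ratio has moved too far. Huang et al. [1, 2] wrote its objective as a hinge loss. They studied a neural variant that minimizes this loss by entropic mirror descent (EMDA) and fits a network to the result. Building on the analysis of PPO-KL in [4], they stated an $O(1/\sqrt T)$ rate for the best of $T$ iterates.

Later work treats other settings. The analyses in [5, 6, 7] give stationarity guarantees. Those in [8, 9] give global rates, including linear ones, for regularized objectives with tabular softmax policies. The work [10] treats KL-regularized variants in contextual bandits. Without clipping, natural policy gradient (NPG) has rate $O(1/T)$ [11], and policy mirror descent converges linearly with growing step sizes [12, 13].

The step size in [1, 2] is $\eta=T^{-1/2}$. With a bounded critic and large $T$, no ratio leaves the clipping range, so the update is that of NPG. This raises a question: *How fast does Neural PPO-Clip converge when it actually clips?*

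There are two obstacles. (i) Clipping gives each action its own step size, so the mirror descent argument no longer telescopes. (ii) Policy improvement is measured along the new policy, whereas the networks are trained along the old one. We use two ideas.

- Clipping acts as a *saturating response* to the advantage. A convex potential of the value gap compensates for the saturation and restores telescoping.
- The divergence between consecutive trajectory distributions is controlled by the improvement itself. Part of the improvement therefore pays for the change of measure, and no further coverage assumption is needed.

**Our Contributions.**

- Theorem 1 improves the main theorem of [1, 2] from best-iterate $O(1/\sqrt T)$ to last-iterate $O(1/T)$, and removes its step size restriction.
- Theorem 2 gives, for the standard clipped objective, an $O(1/T)$ term that is independent of the state space and of all concentrability coefficients.
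- Theorem 3 shows that $1/T$ is optimal for constant step sizes, and that the constant $\Gamma$ is sharp up to a constant in its exponent.

## 2 Preliminaries

**Markov Decision Processes.** The MDP has a possibly infinite state space $\mathcal S$, a finite action set $\mathcal A$, a kernel $P$, rewards in $[0,R_{\max}]$, a discount $\gamma\in(0,1)$ and an initial distribution $\mu$. Put $\bar V=R_{\max}/(1-\gamma)$. The value, action-value and advantage functions of $\pi$ are $V^\pi,Q^\pi,A^\pi$. The policy $\pi^*$ is optimal from every state and has value $V^*$.

We write $\nu_\pi$ and $\sigma_\pi$ for the normalized discounted state and state-action visitation distributions from $\mu$, and $\sigma^s_\pi$ for the latter started at $s$. A star or a subscript $t$ refers to $\pi^*$ or to the iterate $\pi_t$. We use the performance difference lemma [14] and the flow identity for bounded $H$:
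$$V^{\pi'}(s)-V^\pi(s)=\frac{\mathbb E_{\sigma^s_{\pi'}}[A^\pi]}{1-\gamma},\tag{1}$$
$$\mathbb E_{\sigma^*}[H(s)-\gamma PH(s,a)]=(1-\gamma)\,\mathbb E_\mu[H].\tag{2}$$

**Suboptimality.** Let $D_t=V^*-V^{\pi_t}$ and
$$\Delta_t=\mathbb E_\mu[D_t]=(1-\gamma)^{-1}\mathbb E_{\sigma^*}[A^{\pi_t}].$$
The last expression is the quantity analyzed in [1]. There it is written as $\mathbb E_{\nu^*}[D_t]$, with which it agrees when $\mu$ is stationary for $\pi^*$.

**Notations.** The Hadamard product is $\circ$, and $\log_+=\max\{\log,0\}$.

## 3 Neural PPO-Clip

### 3.1 EMDA-Based Policy Search

We recall the algorithm of [1]. The policy is $\pi_t\propto\exp(\tau_t^{-1}f_{\theta_t})$ for a network $f_{\theta_t}$, and $\pi_0$ is uniform. Iteration $t$ has three steps.

1. **Evaluation.** Train a critic $Q_{\omega_t}$ and put $\hat A_t=Q_{\omega_t}-\langle\pi_t,Q_{\omega_t}\rangle$.
2. **Search.** At a state $s$, write $p=\pi_t(\cdot|s)$ and $\hat A=\hat A_t(s,\cdot)$. Starting from $q_0=p$, run $K$ steps of
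$$q_{k+1}(a)\propto q_k(a)\exp\Big(\eta\hat A(a)\,\mathbf 1\Big\{\operatorname{sign}(\hat A(a))\Big(\frac{q_k(a)}{p(a)}-1\Big)<\epsilon\Big\}\Big).\tag{3}$$
We call $a$ *active* at step $k$ if the indicator equals one. The output has the form $q=q_K\propto p\circ\exp(C_t(s,\cdot)\circ\hat A)$.
3. **Regression.** Fit $f_{\theta_{t+1}}$ to $\tau_{t+1}(C_t\hat A_t+\tau_t^{-1}f_{\theta_t})$ under $\tilde\sigma_t=\nu_t\pi_0$.

Other hinge loss classifiers replace (3) by other inner updates. As in [1], we describe them by the condition
$$0<L\le C_t(s,a)\le U,\tag{4}$$
which we impose on the multiplier that the algorithm computes. For (3) it holds with $L=\eta$ and $U=K\eta$, because every action is active at step $0$.

**Assumption 1 (Bounded Critic).** There is $B\ge\bar V$ with $|\hat A_t|\le B$ for all $t$.

This replaces a second-moment bound in [1]. Truncating the critic to $[0,\bar V]$ enforces it with $B=\bar V$ and cannot increase the error in $Q$.

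**Assumption 2 (Concentrability).** For all $t<T$,
$$\Big\|\frac{d\nu^*}{d\nu_t}\Big\|_\infty\le C_\infty,\qquad \Big\|\frac{d\sigma^*}{d\sigma_t}-\frac{d\nu^*}{d\nu_t}\Big\|_{L^2(\sigma_t)}\le\psi^*.$$

Both conditions are part of Assumption 3 of [1].

**Network Errors.** We use the same two errors as the main theorem of [1]:
$$\mathcal E^Q_t=\mathbb E_{\sigma_t}\big[(\hat A_t-A^{\pi_t})^2\big],\qquad \mathcal E^f_t=\mathbb E_{\tilde\sigma_t}\big[(f_{\theta_{t+1}}-\tau_{t+1}(C_t\hat A_t+\tau_t^{-1}f_{\theta_t}))^2\big].$$
With $B_1=1/L+2B$, we combine them into
$$\delta_t^2=\frac{\mathcal E_t^Q}{B^2}+\frac{2B_1}{B}\,|\mathcal A|\,\tau_{t+1}^{-2}\,\mathcal E^f_t .$$
A run is *exact* if $\hat A_t=A^{\pi_t}$ and $\pi_{t+1}=q$ at every state.

### 3.2 Clipping as a Saturating Response

Let $G=G_t(s)=\langle q,\hat A\rangle$ be the estimated one-step gain. For the update (3), define
$$\vartheta=\frac{\epsilon}{U},\qquad \Lambda=\frac{\bar V}{\vartheta},\qquad \kappa=\frac{96(UB+\epsilon)}{\epsilon^2},$$
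$$\phi(x)=\begin{cases}\max\{\min\{x,\tfrac34\},\,x/K\},&x\ge0,\\ -\min\{|x|,\ \tfrac32+|x|/K\},&x<0.\end{cases}$$

**Proposition 1 (Response of EMDA).** Let $\epsilon\le1/2$ and let Assumption 1 hold. For every action $a$, the output of (3) satisfies
$$\log\frac{q(a)}{p(a)}\ge\epsilon\,\phi\big(\hat A(a)/\vartheta\big)-\kappa UG.$$

Thus $\vartheta$ is the size of advantage at which the response saturates. All interaction between actions is charged to the gain $G$.

## 4 Main Results

### 4.1 Convergence Guarantees of Neural PPO-Clip

The upper bounds hold for every realization of training and every architecture. Put
$$M=\frac{85B}{1-\gamma}\exp\Big(\frac{72UB}{1-\gamma}\Big).$$
This constant appears only in the network error terms. It is $O(B/(1-\gamma))$ when $UB=O(1-\gamma)$.

**Theorem 1 (Last-Iterate Rate for General Classifiers).** Suppose that (4) and Assumptions 1 and 2 hold, and let
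$$N=\frac{40(3+UB)^2\psi^{*2}}{L(1-\gamma)^2}.$$
For all $1\le j\le T$,
$$\Delta_T\le\frac Nj+2M\sum_{t=T-j}^{T-1}\delta_t^2.\tag{5}$$
In particular, if every $\delta_t\le\delta$, then
$$\Delta_T\le \frac NT+2\sqrt{2MN}\,\delta+2M\delta^2 .$$

The main theorem of [1, 2] requires $U=O(T^{-1/2})$. Here $L$ and $U$ may be arbitrary constants.

**Corollary 1 (Network Sizes).** In Theorem 1, take the update (3) with fixed $\eta,K,\epsilon$ and $\tau_t^{-1}=K\eta t$. Suppose that networks of widths $m_Q,m_f$, trained for $T_{\rm upd}$ steps, satisfy the estimates used in [1]:
$$\mathbb E\,\mathcal E^Q_t=O(T_{\rm upd}^{-1/2}+m_Q^{-1/4}),\qquad \mathbb E\,\mathcal E^f_t=O(T_{\rm upd}^{-1/2}+m_f^{-1/4}).$$
Then the orders in the second row suffice for expected suboptimality $\alpha$.

| | Iterate | $T$ | $T_{\rm upd}$ | $m_Q$ | $m_f$ |
|---|---|---|---|---|---|
| Corollary 1 of [1] | best | $\alpha^{-2}$ | $\alpha^{-12}$ | $\alpha^{-16}$ | $\alpha^{-24}$ |
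| This paper | last | $\alpha^{-1}$ | $\alpha^{-8}$ | $\alpha^{-8}$ | $\alpha^{-16}$ |

*Proof.* These choices give $\mathbb E\,\delta_t^2=O(\mathbb E\,\mathcal E_t^Q+T^2\,\mathbb E\,\mathcal E_t^f)=O(T^{-2})$. Take expectations in (5) with $j=T$. ∎

The coefficient $\psi^*$ depends on the iterates, and it is large if they nearly abandon an optimal action. The next theorem removes it from the optimization term.

**Theorem 2 (Concentrability-Free Optimization Term).** Use (3) with any $\eta>0$, $K\ge1$ and $\epsilon\in(0,1/2]$, and let
$$\Gamma=\Big(1+\frac{K\eta R_{\max}}{4\epsilon}\Big)^{8/(1-\gamma)}\le e^{2\Lambda}.$$
Under Assumptions 1 and 2,
$$\Delta_T\le\frac{\Gamma}{1-\gamma}\left[\frac{\log|\mathcal A|+4\kappa U\bar V}{UT}+\mathrm{Err}_T\right],$$
where
$$\mathrm{Err}_T=\frac{(\psi^*+\sqrt{C_\infty})(B+1/U)}{T}\sum_{t<T}\delta_t+(8\kappa+3)MC_\infty\sum_{t<T}\delta_t^2\Big(1+\log_+\frac1{\delta_t}\Big).$$
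For an exact run neither assumption is needed, and
$$\|V^*-V^{\pi_T}\|_\infty\le\frac{\Gamma\,\big(\log|\mathcal A|+384\Lambda(\Lambda+1)\big)}{(1-\gamma)\,K\eta\,T}.\tag{6}$$

**Theorem 3 (Lower Bounds).** Consider exact runs, and let $T\ge1$.

(a) There is a one-state, two-action MDP on which every update satisfying (4) meets Assumption 2 with $C_\infty=\psi^*=1$ and has
$$\Delta_T\ge\frac{\min\{R_{\max},\,1/(UT)\}}{4(1-\gamma)}.$$

(b) Use (3) with $\gamma\ge1/2$, $\epsilon\le1/2$, $\eta\bar V\le\epsilon$ and $\Lambda\ge36$. There is a finite deterministic MDP with $\lceil\Lambda\rceil$ actions on which
$$\Delta_T\ge\frac{\epsilon}{5K\eta}\min\Big\{1,\frac{\Gamma^{1/60}}{T}\Big\}.$$

(c) If in addition $K\eta R_{\max}\ge20\epsilon$, then from a suitable initial state of that MDP,
$$\Delta_t\ge\bar V/5\qquad\text{for all } t<\tfrac12\exp\Big(\frac1{7(1-\gamma)}\Big).$$

### 4.2 Proof Sketch

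The upper bounds rest on Proposition 1 and three lemmas. Complete proofs are in the appendix.

**Lemma 1 (One-State Gain).** Assume (4) and Assumption 1. At a fixed state put $u=C_t\circ\hat A$, $Z=\mathbb E_p[e^u]$ and $S=ZG$. Then:

(a) $S=\mathbb E_p[|e^u-1||\hat A|]\ge0$, $\ \mathbb E_p[u(e^u-1)]\le US$, and $Z\le e+US$.

(b) $\mathrm{KL}(q\|p)\le UG$ and $\log Z\le1+UG$.

(c) $\mathbb E_p[\hat A^2]\le(3+UB)^2G/L$ and $\mathbb E_q[\hat A^2]\le B_1G$.

**Lemma 2 (Approximate Monotonicity).** Assume (4) and Assumption 1. There are functions $I_t\ge G_t$ and $\rho_t\ge0$ on $\mathcal S$ such that:

(a) $D_{t+1}\le D_t-I_t/4+\rho_t$ at every state.

(b) $\mathbb E_{\sigma_t}[\hat A_t^2]\le W\,\mathbb E_\mu[I_t]$, where $W=5(3+UB)^2/L$.

(c) $\mathbb E_\mu[\rho_t]\le M\delta_t^2$. Under Assumption 2, also $\mathbb E_{\nu^*}[\rho_t]\le2MC_\infty\delta_t^2(1+\log_+(1/\delta_t))$.

**Lemma 3 (Compensating Potential).** There are a nondecreasing function $w\ge0$ and an increasing convex function $\Phi$ on $[0,\infty)$ such that
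$$w(d)\,\phi(d-\gamma y)\ge\Phi(d)-\gamma\Phi(y)\qquad\text{for all }d,y\ge0.$$
Moreover $\Phi(d)\ge2d$, and $w,\Phi'\le2\Gamma$ on $[0,\Lambda]$.

For Theorem 1, Lemma 2 gives $\Delta_{t+1}\le\Delta_t-\Delta_t^2/N+2M\delta_t^2$. This is a gradient domination recursion of the kind used in [15].

For Theorem 2, an optimal action has advantage $D_t-\gamma PD_t$, and Proposition 1 bounds the increment of its log-probability from below. We multiply that bound by $w$, evaluated at the smallest gap seen so far. These weights decrease with $t$, so the log-probabilities still telescope. Lemma 3 turns the other side into an expression to which (2) applies. Charging the normalizer to the value improvement follows the NPG analysis in [11].

For Theorem 3, each state of a chain suppresses its optimal action until the state ahead of it has learned. Saturation makes recovery take about as long as suppression, so the delay grows geometrically along the chain. Cascading delays were used in [16] for softmax policy gradient, where the cause is a vanishing gradient. The loss of optimal actions during training is also the mechanism of the REINFORCE lower bound in [10].

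## 5 Discussions

**Clipping affects only the constant, but the constant can be exponential.** In the regime of Theorem 3(b), the worst-case coefficient of $1/T$ lies between $\Gamma^{1/60}$ and $\Gamma$, up to polynomial factors. For example, fix $\eta=\epsilon/\bar V$. With $K=1$, (6) gives accuracy $\bar V/10$ within $O(\log|\mathcal A|/(\epsilon(1-\gamma)))$ iterations. With $K=\lceil20/(1-\gamma)\rceil$, Theorem 3(c) requires $\exp(\Omega(1/(1-\gamma)))$ iterations.

**The earlier argument does not cover active clipping.** The proof in [1] passes from (4) to an averaged form of $L\langle A,\pi^*-\pi\rangle\le\langle C\circ A,\pi^*-\pi\rangle$. The summands can have either sign, so this does not follow from (4). For $\pi=(\frac12,\frac12)$, $\pi^*=(1,0)$, $A=(-1,1)$ and $C=(U,L)$, the two sides are $-L$ and $-(U+L)/2$. Our proofs do not use this step.

**Growing step sizes give a linear rate.** Theorem 3 concerns constant step sizes. Geometric schedules, used for mirror descent in [12], also work with clipping.

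**Proposition 2.** Let $\varrho=(1-\gamma)/K$. An exact run of (3) with $\eta_t=\eta_0(18/\varrho)^t$ satisfies
$$\|V^*-V^{\pi_t}\|_\infty\le\Big(\bar V+\frac{4(1+\log|\mathcal A|)}{(1-\gamma)\eta_0}\Big)\Big(1-\frac\varrho2\Big)^t.$$

## 6 Concluding Remarks

With constant step sizes, the worst-case last-iterate rate of Neural PPO-Clip is $\Theta(1/T)$, up to network errors. Three limitations remain.

First, the results concern the EMDA variant of [1], and not gradient ascent on the network weights. Second, the exponents $1/60$ and $1$ of $\Gamma$ do not match. Third, Theorems 1 and 2 take the network errors as inputs, as does the main theorem of [1], and the training estimates in Corollary 1 are hypotheses. The derivation of the actor estimate in [1] needs the regression target to lie in the linearized network class, which is not automatic once clipping is active. One can eliminate the actor error, at a cost in memory, by storing the critics and recomputing (3) at each queried state.

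## References

[1] N.-C. Huang, P.-C. Hsieh, K.-H. Ho, H.-Y. Yao, K.-C. Hu, L.-C. Ouyang, I-C. Wu. Neural PPO-Clip attains global optimality: A hinge loss perspective. arXiv:2110.13799.

[2] N.-C. Huang, P.-C. Hsieh, K.-H. Ho, I-C. Wu. PPO-Clip attains global optimality: Towards deeper understandings of clipping. AAAI, 2024.

[3] J. Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347.

[4] B. Liu, Q. Cai, Z. Yang, Z. Wang. Neural trust region/proximal policy optimization attains globally optimal policy. NeurIPS, 2019.

[5] R. Jin, S. Li, B. Wang. On stationary point convergence of PPO-Clip. ICLR, 2024.

[6] L. Döring et al. Towards convergence of PPO: An approximate ascent approach. arXiv:2602.03386.

[7] J. Su, M. Liu, Y. Zhang, C. Wu. A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273.

[8] Q. Dai et al. Non-asymptotic global convergence of PPO-Clip. Preprint, 2025.

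[9] Q. Dai, Y. Liu, Z. Wen. High-probability global convergence of stochastic PPO-Clip with regularized policy objectives. arXiv:2612.14570.

[10] A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467.

[11] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR, 2021.

[12] L. Xiao. On the convergence rates of policy gradient methods. JMLR, 2022.

[13] C. Alfano, R. Yuan, P. Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. NeurIPS, 2023.

[14] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[15] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.

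[16] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. Mathematical Programming, 2023.

# Appendix

Throughout, put
$$\xi_t=\hat A_t-A^{\pi_t},\qquad \zeta_t(s)=\max_a\big|\tau_{t+1}^{-1}f_{\theta_{t+1}}-\tau_t^{-1}f_{\theta_t}-C_t\hat A_t\big|(s,a).$$
Then $|\xi_t|\le2B$, and $\xi_t(s,\cdot)$ has mean zero under $\pi_t(\cdot|s)$. Also,
$$\Big|\log\frac{\pi_{t+1}(a|s)}{q(a)}\Big|\le2\zeta_t(s),\qquad \mathbb E_{\nu_t}[\zeta_t^2]\le|\mathcal A|\,\tau_{t+1}^{-2}\,\mathcal E_t^f.\tag{7}$$

## A Proofs of the Supporting Results

### A.1 Proof of Lemma 1

(a) Since $\mathbb E_p\hat A=0$, we have $S=\mathbb E_p[(e^u-1)\hat A]$. The quantities $u$, $e^u-1$ and $\hat A$ have the same sign, and $|u|\le U|\hat A|$. This gives the first two claims. The third follows from $e^u\le e+u(e^u-1)$, checked separately for $u\le1$ and $u>1$.

(b) Using $Z\log Z\ge Z-1$ and then $e^u-1\ge u$,
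$$Z\,\mathrm{KL}(q\|p)=\mathbb E_p[ue^u]-Z\log Z\le\mathbb E_p[ue^u-e^u+1]\le\mathbb E_p[u(e^u-1)]\le US.$$
Next, $(x-1)\log x$ is convex, so Jensen's inequality gives $US\ge(Z-1)\log Z$. Divide by $Z$ and use $(\log Z)/Z\le1$.

(c) We have
$$|e^u-1|\ge\frac{|u|}{1+|u|}\ge\frac{|\hat A|}{1/L+B}.\tag{8}$$
Put $v=\mathbb E_p[\hat A^2]$ and $S_0=v/(1/L+B)$. Then $S_0\le\min\{S,B\}$, and by (a),
$$G\ge\frac{S}{e+US}\ge\frac{S_0}{e+US_0}\ge\frac{S_0}{3+UB}.$$
This gives the first claim, since $1+LB\le3+UB$. For the second, $Z\,\mathbb E_q[\hat A^2]\le v+BS\le B_1S$. ∎

### A.2 Proof of Proposition 1

Write $q_k=pe^{u_k}/Z_k$, where $u_k$ is the sum of the exponents in the first $k$ steps of (3). Thus $u_K=u$. Each $u_k(a)$ has the sign of $\hat A(a)$, and its absolute value is nondecreasing in $k$. Since $\epsilon\le1/2$,
$$\tfrac34\epsilon\le\log(1+\epsilon)\le-\log(1-\epsilon)\le\tfrac32\epsilon.$$

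**Step 1: the normalizers.** We show that $z:=\max_{k\le K}|\log Z_k|\le\kappa UG/2$. If $UG\ge\epsilon^2/48$, this follows from $z\le UB$.

Otherwise, Lemma 1(a) gives $Z\le e/(1-UG)\le3$, so $S\le3G$. We prove by induction that $|\log Z_k|\le10UG/\epsilon$. This bound is at most $\epsilon/4$ and at most $\kappa UG/2$. It holds for $Z_0=1$. Suppose it holds for all $j<k$, and write
$$Z_k-1=\mathbb E_p[e^{u_k}-1-u_k]+\mathbb E_p[u_k-k\eta\hat A].$$
The first term lies in $[0,US]$, because $0\le e^{u_k}-1-u_k\le u_k(e^{u_k}-1)\le u(e^u-1)$.

Only actions that were inactive at some step $j<k$ contribute to the second term. Such an action has $|u_j(a)-\log Z_j|\ge\frac34\epsilon$. Hence $|u(a)|\ge\epsilon/2$, and (8) gives $|e^{u(a)}-1|\ge0.4\epsilon$. Since $|u_k-k\eta\hat A|\le U|\hat A|$, the second term has absolute value at most $2.5US/\epsilon$. Therefore
$$|Z_k-1|\le3US/\epsilon\le9UG/\epsilon<0.1,$$
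and $|\log Z_k|\le|Z_k-1|/0.9\le10UG/\epsilon$.

**Step 2: the response.** Put $x=\hat A(a)/\vartheta$, so that $\eta\hat A(a)=\epsilon x/K$.

If $x\ge0$, then $u(a)\ge\epsilon x/K$. Moreover, either $a$ is always active and $u(a)=\epsilon x$, or it is inactive at some step and $u(a)\ge\frac34\epsilon-z$.

If $x<0$, then $u(a)\ge\epsilon x$. At the last active step $k$ we have $u_k(a)\ge-\frac32\epsilon-z$, and $u(a)=u_k(a)+\epsilon x/K$.

In both cases $u(a)\ge\epsilon\phi(x)-z$. Subtracting $\log Z\le z$ proves the claim. ∎

### A.3 Proof of Lemma 2

**Step 1: an intermediate policy.** Call a state *good* if $2B_1\zeta_t^2\le B$, which implies $\zeta_t\le1/2$. Let $\tilde\pi$ equal $\pi_{t+1}$ at good states and $q$ elsewhere. Put
$$h=\min\{2B_1\zeta_t^2,\,B\},\qquad g=G_t+8h.$$
At a good state, (7) gives $|\tilde\pi-q|\le4\zeta_tq$. By Cauchy–Schwarz and Lemma 1(c),
$$\langle|\tilde\pi-q|,|\hat A|\rangle\le4\zeta_t\sqrt{B_1G}\le G/2+4h.$$
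Bounding KL by $\chi^2$ and using $UB_1\ge1$ gives $\mathrm{KL}(\tilde\pi\|q)\le16\zeta_t^2\le8Uh$. Also,
$$\mathrm{KL}(\tilde\pi\|p)=\mathrm{KL}(\tilde\pi\|q)+\mathrm{KL}(q\|p)+\langle\tilde\pi-q,u\rangle.$$
With Lemma 1(b), these yield
$$\langle\tilde\pi,\hat A\rangle\ge G/2-4h,\qquad \mathrm{KL}(\tilde\pi\|p)\le\tfrac32Ug.\tag{9}$$
Both inequalities also hold at the other states, where $\tilde\pi=q$.

**Step 2: change of measure.** Fix a starting state $s$. Write $\tilde{\mathbb E}$ and $\mathbb E$ for expectations under $\sigma^s_{\tilde\pi}$ and $\sigma^s_{\pi_t}$. Define
$$I_t(s)=\frac{\tilde{\mathbb E}[g]}{1-\gamma}\ge G_t(s).$$
A visitation distribution is the law of $(s_J,a_J)$ at an independent time $J$ with $\Pr(J\ge k)=\gamma^k$. Data processing, the chain rule and (9) therefore give $\mathrm{KL}(\sigma^s_{\tilde\pi}\|\sigma^s_{\pi_t})\le\frac32UI_t(s)$. The Donsker–Varadhan inequality $\tilde{\mathbb E}Y\le\mathrm{KL}+\log\mathbb Ee^Y$ now gives, for bounded $Y$,
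$$\tilde{\mathbb E}[Y]\le\tfrac32UI_t(s)+\mathbb E[e^Y-1].\tag{10}$$

**Step 3: part (a).** By (1),
$$(1-\gamma)(V^{\tilde\pi}-V^{\pi_t})(s)=\tilde{\mathbb E}[\hat A_t-\xi_t],\qquad (1-\gamma)(V^{\tilde\pi}-V^{\pi_{t+1}})(s)=\tilde{\mathbb E}[A^{\pi_{t+1}}]\le\tilde{\mathbb E}[h].$$
The last inequality holds because $\langle\tilde\pi,A^{\pi_{t+1}}\rangle$ is zero at good states and at most $B=h$ elsewhere. Put $Y_0=\xi_t+9h$. Subtracting and using (9),
$$(1-\gamma)(D_t-D_{t+1})(s)\ge\tilde{\mathbb E}[g/2-Y_0].\tag{11}$$
Apply (10) to $\lambda Y_0$ with $\lambda=6U/(1-\gamma)$:
$$\tilde{\mathbb E}[Y_0]\le\frac{1-\gamma}{4}I_t(s)+\lambda^{-1}\mathbb E[e^{\lambda Y_0}-1].$$
We have $|Y_0|\le11B$, $\mathbb EY_0=9\mathbb Eh$ and $Y_0^2\le2\xi_t^2+162Bh$. The inequality $e^x-1\le x+\frac12x^2e^{|x|}$ gives
$$\lambda^{-1}\mathbb E[e^{\lambda Y_0}-1]\le9\mathbb Eh+\lambda Be^{11\lambda B}\,\mathbb E[\xi_t^2/B+81h]\le e^{12\lambda B}\,\mathbb E[\xi_t^2/B+81h].$$
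Let $\beta_t=(\xi_t^2/B+81h)/(85B)\in[0,1]$ and $\rho_t(s)=M\,\mathbb E[\beta_t]$. Substitution in (11) proves (a).

**Step 4: part (b).** Let $v=\langle\pi_t,\hat A_t^2\rangle\in[0,B^2]$. Apply (10) to $-v/B^2$, and use $e^{-x}-1\le-x/2$ on $[0,1]$. With Lemma 1(c) and $UB^2\le(UB)^2/L$, this gives
$$\mathbb E[v]\le2\tilde{\mathbb E}[v]+3UB^2I_t(s)\le WI_t(s).$$
Average over $s\sim\mu$.

**Step 5: part (c).** By (7), $\mathbb E_{\sigma_t}[\beta_t]\le\delta_t^2$, which proves the first claim. Let $P_t$ be the state kernel of $\pi_t$. Then $\gamma^k\nu^*P_t^k\le C_\infty\gamma^k\nu_tP_t^k\le C_\infty\nu_t$. Since also $\beta_t\le1\le C_\infty$,
$$\mathbb E_{\nu^*}[\rho_t]\le MC_\infty(1-\gamma)\sum_{k\ge0}\min\{\delta_t^2,\gamma^k\}.$$
This is zero if $\delta_t=0$. Otherwise, splitting the sum at $k=\lceil2\log_+(1/\delta_t)/(1-\gamma)\rceil$ proves the second claim. ∎

### A.4 Proof of Lemma 3

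The function $\phi$ is nondecreasing and $1$-Lipschitz. For $x>0$, the ratio $\phi(x)/x$ is nonincreasing and $|\phi(-x)|\le\min\{x,3\phi(x)\}$. In particular, for $x\ge0$ and $\ell>0$,
$$\min\{1,x/\ell\}\le\phi(x)/\phi(\ell)\le\max\{1,x/\ell\}.\tag{12}$$
Put $r=8/(1-\gamma)$ and
$$F(d)=\Big(1+\frac{2d}r\Big)^r,\qquad \ell(d)=\frac{F(d)}{F'(d)}=\frac12+\frac dr,\qquad \Phi=F-1,\qquad w=\frac{F}{\phi(\ell)}.$$
Then $w=F'\cdot\ell/\phi(\ell)$ is nondecreasing. Also $w,F'\le2F$ and $F(\Lambda)=\Gamma$. Convexity gives $\Phi(d)\ge2d$.

For the main inequality, let $c=\gamma y$, $x=|d-c|$ and $\ell=\ell(d)$. Convexity and $\Phi(0)=0$ give $\gamma\Phi(y)\ge\Phi(c)$.

**Case 1: $c\le d$.** By convexity, positivity of $F$ and (12),
$$\Phi(d)-\gamma\Phi(y)\le F(d)-F(c)\le F(d)\min\{1,x/\ell\}\le w(d)\phi(x).$$

**Case 2: $c>d$ and $\ell\le3/4$.** Here $w(d)=F'(d)$, so
$$w(d)|\phi(-x)|\le F'(d)x\le F(c)-F(d)\le\gamma\Phi(y)-\Phi(d).$$

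**Case 3: $c>d$ and $\ell>3/4$.** By (12) and convexity,
$$w(d)|\phi(-x)|\le3F(d)(1+x/\ell)\le3F(c).$$
Since $2c/r>1/2$, the AM–GM inequality gives
$$\frac{F(y)}{F(c)}\ge\Big(\frac23+\frac1{3\gamma}\Big)^r\ge\gamma^{-r/3}.$$
Moreover $\gamma^{1-r/3}\ge e^{5/3}>4$. Hence $\gamma\Phi(y)-\Phi(d)\ge\gamma F(y)-F(c)\ge3F(c)$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

Since $A^{\pi_t}$ has mean zero under $\pi_t$,
$$(1-\gamma)\Delta_t=\mathbb E_{\sigma_t}\Big[A^{\pi_t}\Big(\frac{d\sigma^*}{d\sigma_t}-\frac{d\nu^*}{d\nu_t}\Big)\Big].$$
By Cauchy–Schwarz and Lemma 2(b),
$$(1-\gamma)^2\Delta_t^2\le\psi^{*2}\big(2W\,\mathbb E_\mu[I_t]+2B^2\delta_t^2\big).$$
We have $N=8W\psi^{*2}/(1-\gamma)^2$ and $B^2/(4W)\le B\le M$. Lemma 2(a) and (c) therefore give
$$\Delta_{t+1}\le\Delta_t-\Delta_t^2/N+2M\delta_t^2.$$
For $T-j\le t\le T$, let $x_t=\Delta_t-2M\sum_{i=T-j}^{t-1}\delta_i^2$. Then $x_{t+1}\le x_t-\Delta_t^2/N$.

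If $x_T\le0$, then (5) holds. Otherwise $0<x_t\le\Delta_t$ throughout, so $x_{t+1}\le x_t-x_t^2/N$ and $1/x_{t+1}\ge1/x_t+1/N$. Thus $x_T\le N/j$, which is (5). For the last claim, take $j=\min\{T,\lceil\sqrt{N/(2M)}/\delta\rceil\}$. ∎

### B.2 Proof of Theorem 2

Put $X=\sum_{t<T}\rho_t$ and $\underline D_t=\min_{i\le t}D_i$. By Lemma 2(a), at every state and for $t\le T$,
$$0\le D_t-\underline D_t\le X,\qquad \sum_{t<T}G_t\le4\bar V+4X.\tag{13}$$

Fix $(s,a)$ with $\pi^*(a|s)>0$. Since $Q^{\pi^*}(s,a)=V^*(s)$, we have $A^{\pi_t}(s,a)=D_t(s)-\gamma PD_t(s,a)$. Hence, at this pair,
$$\hat A_t\ge\underline D_t-\gamma PD_t-|\xi_t|.$$
Let $y_t=-\log\pi_t(a|s)\ge0$. Since $\phi$ is nondecreasing and $1$-Lipschitz, Proposition 1 and (7) give
$$\epsilon\,\phi\Big(\frac{\underline D_t-\gamma PD_t}{\vartheta}\Big)\le y_t-y_{t+1}+\kappa UG_t+2\zeta_t+U|\xi_t|.\tag{14}$$

Multiply (14) by $w_t=w(\underline D_t(s)/\vartheta)\in[0,2\Gamma]$. These weights are nonincreasing in $t$, so
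$$\sum_{t<T}w_t(y_t-y_{t+1})\le\sum_{t<T}(w_ty_t-w_{t+1}y_{t+1})\le2\Gamma\log|\mathcal A|.$$
Put $H_t=\Phi(D_t/\vartheta)$. By Lemma 3, Jensen's inequality and (13), the weighted left side of (14) is at least
$$\epsilon\big[\Phi(\underline D_t/\vartheta)-\gamma\Phi(PD_t/\vartheta)\big]\ge\epsilon\,[H_t-\gamma PH_t]-2\Gamma UX.$$
By (2) and $\Phi(d)\ge2d$,
$$\epsilon\,\mathbb E_{\sigma^*}[H_t-\gamma PH_t]\ge2U(1-\gamma)\Delta_t.$$
Sum over $t$, average over $\sigma^*$ and use (13):
$$\frac1T\sum_{t<T}\Delta_t\le\frac\Gamma{1-\gamma}\left[\frac{\log|\mathcal A|+4\kappa U\bar V}{UT}+(4\kappa+1)\mathbb E_{\nu^*}[X]+\frac1T\sum_{t<T}\mathbb E_{\sigma^*}\Big[\frac{2\zeta_t}U+|\xi_t|\Big]\right].$$

By Cauchy–Schwarz, Assumption 2, (7) and $2B_1/B\ge4$,
$$\mathbb E_{\nu^*}[2\zeta_t]\le\sqrt{C_\infty}\,\delta_t,\qquad \mathbb E_{\sigma^*}|\xi_t|\le(\psi^*+\sqrt{C_\infty})B\delta_t.$$
Finally, $\Delta_T\le\Delta_t+\mathbb E_\mu[X]$ for every $t<T$. Bounding both expectations of $X$ by Lemma 2(c) gives the first claim.

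In an exact run, $\xi_t$, $\zeta_t$ and $X$ vanish identically, so Assumption 2 is not used. Taking $B=\bar V$ and letting $\mu$ range over point masses gives (6). ∎

### B.3 Proof of Proposition 2

Put $b_t=\|D_t\|_\infty$ and $U_t=K\eta_t$, and take $(s,a)$ and $y_t$ as in B.2. Every advantage is at most $b_t$, and $A^{\pi_t}(s,a)\ge D_t(s)-\gamma b_t\ge-b_t$. Hence
$$y_{t+1}=y_t-u(a)+\log Z\le y_t+2U_tb_t.$$
If $A^{\pi_t}(s,a)\ge0$, then Lemma 1(b) and $\log Z\ge u(a)-y_t$ give
$$G_t(s)\ge\frac{A^{\pi_t}(s,a)}K-\frac{1+y_t}{U_t}.$$
Otherwise this holds because $G_t\ge0$. By (1), $D_{t+1}\le D_t-G_t$, so
$$b_{t+1}\le(1-\varrho)b_t+\frac{1+\log|\mathcal A|}{U_t}+\frac2{U_t}\sum_{i<t}U_ib_i.$$
Let $b$ be the prefactor in the proposition, so $b_0\le b$. Suppose $b_i\le b(1-\varrho/2)^i$ for $i\le t$. The second term above is at most $\frac\varrho4b(1-\varrho/2)^t$ by the choice of $b$. So is the third, because $(18/\varrho)(1-\varrho/2)-1\ge8/\varrho$. This completes the induction. ∎

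## C Proof of Theorem 3

### C.1 Part (a)

Give the two actions rewards $\alpha=\min\{R_{\max},1/(UT)\}$ and $0$. Let $p_t$ be the probability of the first action. Each iteration raises its log-odds by an amount in $[0,U\alpha]$, so $\frac12\le p_t\le\frac e{1+e}<\frac34$ for $t\le T$. The claim follows from $\Delta_T=(1-p_T)\alpha/(1-\gamma)$. The squared $L^2$ norm in Assumption 2 equals $(1-p_t)/p_t\le1$. ∎

### C.2 Parts (b) and (c)

**The chain.** Let
$$n=\left\lfloor\frac{\log(1+R_{\max}/(6\vartheta))}{\log(1/\gamma)}\right\rfloor,\qquad t_1=0,\quad t_{i+1}=\lfloor4t_i/3\rfloor+1,\qquad \alpha=\vartheta\min\{1,t_n/T\}.$$
We have $n\ge2$, because $\gamma^{-2}-1\le6(1-\gamma)\le R_{\max}/(6\vartheta)$. Also $t_i\ge(4/3)^{i-2}$ for $i\ge2$.

State $0$ is absorbing with reward $R_{\max}$. At state $i\in\{1,\dots,n\}$, one action, *go*, pays zero and moves to $i-1$. The other $\lceil\Lambda\rceil-1$ actions are identical *exits*. Each pays $(1-\gamma)c_i$ and moves to an absorbing state with that same reward, so it has value $c_i$. We take
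$$c_i=5\vartheta\,\frac{1-\gamma^i}{1-\gamma}\quad(i<n),\qquad c_n=\gamma^n\bar V-\alpha.$$
The definition of $n$ gives
$$\gamma^n\bar V\ge6\vartheta\,\frac{1-\gamma^n}{1-\gamma}\ge\gamma c_{n-1}+6\vartheta.$$
Hence $0\le c_i\le\gamma^n\bar V$ and $V^*(i)=\gamma^i\bar V$ for all $i$. Moreover $c_{i+1}\ge\gamma c_i+5\vartheta$ for $1\le i<n$.

Let $p_t(i)$ be the probability of go, which starts at $\bar p=1/\lceil\Lambda\rceil$. Let $x_t(i)=\gamma V^{\pi_t}(i-1)-c_i$, so that $V^{\pi_t}(i)=c_i+p_t(i)x_t(i)$. Since $\bar p\bar V\le\vartheta$,
$$p_t(i)\le\bar p\quad\Longrightarrow\quad x_t(i+1)\le-4\vartheta.\tag{15}$$

**One update.** Fix a state with go-probability $p\le\bar p$ and value difference $x$. Let $p'$ be the next go-probability. The advantages are $(1-p)x$ for go and $-px$ for each exit, and the exits remain symmetric. During (3), the log-odds of go move monotonically in the direction of $x$, by a total of $x[(1-p)C_{\rm go}+pC_{\rm exit}]$. The derivative of the log-probability with respect to the log-odds is at most $1$, and it is at least $1/2$ while the probability is at most $1/2$. We obtain three bounds.

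- **(A)** If $x\le-4\vartheta$, then $p'\le e^{-\epsilon}p$. Indeed, if go is ever inactive, then $p'\le(1-\epsilon)p$. Otherwise $C_{\rm go}=U$, and the log-odds fall by at least $2U\vartheta=2\epsilon$.
- **(B)** Always $p'\le e^{3\epsilon}p$. This is clear for $x\le0$. For $x>0$, go has probability below $(1+\epsilon)p$ at the start of its last active step. From then on, the log-odds rise by at most $\eta\bar V+Up\bar V\le2\epsilon$.
- **(C)** If $x\le\alpha$, then $p'\le e^{U\alpha}p$, since the log-odds rise by at most $U\alpha$.

**Propagation of the delay.** We claim that $x_t(i)\le-4\vartheta$ for all $t<t_i$. This is vacuous for $i=1$. Suppose it holds for $i$. Then (A) gives $p_t(i)\le\bar pe^{-\epsilon t}$ for $t\le t_i$. Induction on $t$ with (B) gives
$$p_t(i)\le\bar p\,e^{-\epsilon t_i+3\epsilon(t-t_i)}\le\bar p\qquad\text{for }t_i\le t\le4t_i/3.$$
Thus
$$p_t(i)\le\bar p\qquad\text{for all }t<t_{i+1},\tag{16}$$
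and (15) proves the claim for $i+1$.

**Part (b).** Start at state $n$, where $x_t(n)\le\alpha$ for all $t$. Apply (A) up to time $t_n$ and (C) afterwards. Since $U\alpha T\le\epsilon t_n$, we get $p_T(n)\le\bar p\le1/2$. Therefore
$$\Delta_T=\alpha-p_T(n)x_T(n)\ge\alpha/2.$$
For $\gamma\ge1/2$ we have $\log(1/\gamma)\le(2\log2)(1-\gamma)$, so $\log(4/3)/\log(1/\gamma)\ge1/(5(1-\gamma))$. Using $1+y/6\ge(1+y/4)^{2/3}$,
$$t_n\ge\Big(\frac34\Big)^3\Big(1+\frac{R_{\max}}{6\vartheta}\Big)^{\frac1{5(1-\gamma)}}\ge\frac{27}{64}\,\Gamma^{1/60}.$$
Since $27/128>1/5$ and $\vartheta=\epsilon/(K\eta)$, part (b) follows.

**Part (c).** Now $\vartheta\le R_{\max}/20$. Start at $i=\lfloor\log2/\log(1/\gamma)\rfloor\ge1$. Since $1+20/6>4$, we have $n\ge2i>i$. Hence $c_i\le\bar V/4$, while $V^*(i)\ge\bar V/2$. By (16), for $t<t_{i+1}$,
$$\Delta_t\ge\bar V/4-\bar p\bar V\ge\bar V/5.$$
Finally, $i\ge\frac1{2(1-\gamma)}-1$, so
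$$t_{i+1}\ge(4/3)^{i-1}\ge\tfrac12\exp\Big(\frac1{7(1-\gamma)}\Big).\qquad∎$$
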